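# Minimax Rates for a Class of Structured High Dimensional Dynamic Covariance Matrices and Their Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Lian and Zhang (2023) introduced dynamic covariance matrices based on a factor model with additive varying loadings and GARCH errors. Their error bound grows linearly in the dimension $p$, and for the inverse matrix it requires $p=o(n^{4/5})$, where $n$ is the sample size. In this paper we study the minimax rates of this model under the squared entropy loss norm. We assume that the $q$ factors have a transition density bounded above and below on a cube, that the unknown functions have two bounded derivatives, and that the errors have slightly more than four moments. The rate for the covariance matrix is $\delta_0=n^{-4/5}+p^{-1}n^{-4/(4+q)}$ for every $p$. The inverse behaves differently. Among positive semidefinite estimators its rate is $\delta_0+\min(1,pn^{-8/5})$. Among all estimators it is $\delta_0+(p/n^8)^{1/9}$, for $p\le n^b$ with $b<8$. If, in addition, the factors are pervasive and $p\ge n$, it is $n^{-4/5}+(p/n^8)^{1/5}$ up to a factor $\log^2n$. No estimator of the inverse is uniformly consistent when $p\ge n^8$.

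**Keywords** Additive Structure · Factor Models · High Dimensional Dynamic Covariance Matrices · Minimax Rates · Precision Matrices

**Mathematics Subject Classification (2020)** 62G05 · 62H12 · 62C20

## 1 Introduction

Large covariance matrices, and their inverses (precision matrices), are needed throughout finance and economics. They cannot be estimated well without some structure, and factor models are a standard way to supply it, see [5, 6, 17]. When the matrix is to be used for prediction, it should also be allowed to move with the state of the market. Dynamic structures of this kind are studied in [8, 2, 10, 18].

In the model of Yang, Lian and Zhang [18], the loadings on $q$ observable factors are additive functions of the lagged factors, and the errors are GARCH processes. With the best tuning, Theorem 1 of [18] bounds the squared entropy loss norm of the estimation error by
$$O_p\Big\{p\Big(\frac{\log n}{n}\Big)^{8/5}+\Big(\frac{\log n}{n}\Big)^{4/5}+\frac1p\Big(\frac{\log n}{n}\Big)^{4/(4+q)}\Big\}.\tag{1.1}$$
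This needs $p\asymp n^b$ with $b<d/2-1$, where the errors have $2d$ moments. Theorem 2 of [18] gives the same bound for the inverse, under a further condition which forces $p=o(n^{4/5})$. The bound of Guo, Box and Zhang [8] for single-index loadings has the same form, and a term linear in $p$ already appears for constant loadings in [5]. To our knowledge, (1.1) is the best published bound for this model, and no lower bound is available.

In this paper we determine how much of (1.1) is necessary. Put
$$\delta_0=n^{-4/5}+p^{-1}n^{-4/(4+q)} .$$
Under the density, smoothness and moment conditions (C1)–(C3) of Section 4, we obtain the following minimax rates. Here $b<8$ is fixed and $d>2$ is arbitrary.

| Target | Range of $p$ | Minimax rate |
|---|---|---|
| Covariance matrix | all $p$ | $\delta_0$ |
| Inverse, positive semidefinite estimators | all $p$ | $\delta_0+\min(1,pn^{-8/5})$ |
| Inverse, all estimators | $p\le n^b$ | $\delta_0+(p/n^8)^{1/9}$ |
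| Inverse, all estimators, pervasive factors | $n\le p\le n^b$ | $n^{-4/5}+(p/n^8)^{1/5}$, up to a factor $\log^2n$ |

The first term of (1.1) can therefore be removed for the covariance matrix. For the inverse, no positive semidefinite estimator removes it, but estimators which are allowed to be indefinite reduce it by a power of $n$. For example, when $p=n^2$, no positive semidefinite estimator of the inverse is uniformly consistent. The unrestricted rate is then $n^{-2/3}$, and it is $n^{-4/5}$ if the factors are pervasive.

Several of our tools come from earlier work. Shrinking a spiked component is a familiar device [3, 17]. The effect of errors in estimated loadings on plug-in inverses is studied in [7, 9], where sample eigenvectors are corrected for a given quadratic programme. Products of undersmoothed fits from separate subsamples are used to estimate quadratic functionals in [1, 12]. Our combination of several resolutions is Smolyak's construction [14, 4], and related truncations appear in [13]. Moment estimators of GARCH parameters are considered in [11]. The contribution here is the rates above, the estimators of the inverse which attain them, and the lower bounds.

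Section 2 describes the model and Section 3 the estimation procedure. Section 4 states the asymptotic properties, which are proved in the Appendix.

## 2 A class of structured high dimensional dynamic covariance matrices

We observe $(X_t,Y_t)$, $t=1,\dots,n$, where $X_t=(x_{t,1},\dots,x_{t,q})^{\mathrm T}$ is a Markov chain of fixed dimension and $Y_t$ has dimension $p=p_n$. The model of [18] is
$$Y_t=a(X_{t-1})+C(X_{t-1})X_t+\epsilon_t,\tag{2.1}$$
where the entries of $a(\cdot)$ and $C(\cdot)$ are additive:
$$a_i(u)=a_{i,0}+\sum_{j=1}^qa_{i,j}(u_j),\qquad c_{i,k}(u)=c_{i,k,0}+\sum_{j=1}^qc_{i,k,j}(u_j).$$
The errors are $\epsilon_{i,t}=\sigma_{i,t}\nu_{i,t}$, with
$$\sigma_{i,t}^2=\alpha_{i,0}+\sum_{j=1}^m\alpha_{i,j}\epsilon_{i,t-j}^2+\sum_{j=1}^s\gamma_{i,j}\sigma_{i,t-j}^2\tag{2.2}$$
for fixed $m,s\ge1$. Let $\theta_i$ be the vector of coefficients in (2.2). For a generic such vector $\theta$, put $\mathcal A(z)=\sum_{j\ge1}\alpha_jz^j$ and $\mathcal B(z)=1-\sum_j\gamma_jz^j$. Define $\psi_0(\theta)=\alpha_0/\mathcal B(1)$ and $\sum_{k\ge1}\psi_k(\theta)z^k=\mathcal A(z)/\mathcal B(z)$. Then
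$$\sigma_{i,t}^2=\psi_0(\theta_i)+\sum_{k\ge1}\psi_k(\theta_i)\epsilon_{i,t-k}^2 .$$

Let $\mathcal F_n$ be generated by the factors and errors up to time $n$. The target is
$$M=\mathrm{cov}(Y_{n+1}|\mathcal F_n)=C\Sigma C^{\mathrm T}+D,$$
where $C=C(X_n)$, $\Sigma=\Sigma_x(X_n)$ with $\Sigma_x(u)=\mathrm{cov}(X_t|X_{t-1}=u)$, and $D=\Sigma_{0,n+1}=\mathrm{diag}(\sigma^2_{i,n+1})$.

## 3 Estimation procedure

Different components are estimated from different stretches of the sample. Let $n_1=\lfloor n/12\rfloor$ and
$$I_\ell=\{t:(2\ell-1)n_1<t\le2\ell n_1\},\qquad \ell=1,\dots,5 .$$
Let $L=\lceil\log^2n\rceil$, and let $\bar K$ be the largest power of two not exceeding $n/\log^2n$. Every resolution $K$ below is a power of two. The constant $A$ is the one in Section 4. Least squares fits may be chosen arbitrarily when they are not unique.

### 3.1 Estimation of $C(\cdot)$ and $a(\cdot)$

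Let $V_K$ be the space of functions $g(u,x)=g_0(u)+\sum_{k=1}^qg_k(u)x_k$ on $[0,1]^{2q}$, where each $g_k$ is a sum of univariate linear splines with knots $j/K$. For each $i$, regress $y_{i,t}$ on $(X_{t-1},X_t)$, $t\in I_\ell$, by least squares over $V_K$. Write $\hat C_{\ell,K}$ for the fitted loading matrix evaluated at $X_n$. We fix $K_0\asymp n^{1/5}$.

### 3.2 Estimation of $\Sigma_x(\cdot)$

Divide $[0,1]^q$ into cubes of side $h\asymp n^{-1/(4+q)}$. Using $t\in I_1$, regress each $x_{t,j}$ and each $x_{t,j}x_{t,k}$ on functions of $X_{t-1}$ which are affine on every cube. Form the implied covariance matrix at $X_n$ and truncate its eigenvalues to $[1/(12A),q]$. Call the result $\hat\Sigma$.

### 3.3 Estimation of $\Sigma_{0,t}$

Take the regression function fitted on $I_1$ over $V_{K_0}$, truncate it at $\pm A(q+1)^2$, and let $r_{i,t}$ be the residuals. Put
$$\hat\sigma^2_{i,t}(\theta)=\psi_0(\theta)+\sum_{k=1}^L\psi_k(\theta)r_{i,t-k}^2 .$$
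We use the instruments $\hat z_{i,t,0}=1$ and $\hat z_{i,t,j}=\min(r_{i,t-j}^2,\Lambda)$ for $j\ge1$. Here $\Lambda\ge1$ is a sufficiently large constant, depending only on $A,d,m,s$. Let $\hat\theta_i$ minimise
$$F_i(\theta)=\sum_{j=0}^L\frac1{(j+1)^2}\Big|\frac1{n_1}\sum_{t\in I_2}\hat z_{i,t,j}\{r_{i,t}^2-\hat\sigma_{i,t}^2(\theta)\}\Big|$$
over
$$\Theta=\Big\{\theta:\ A^{-1}\le\alpha_0\le A,\ \ \alpha_j,\gamma_j\ge0,\ \ \sum_{j\ge1}\alpha_j+\sum_j\gamma_j\le1-A^{-2}\Big\}.$$
Set $\hat D=\mathrm{diag}\{\hat\sigma^2_{i,n+1}(\hat\theta_i)\}$ and $W=\hat D^{-1}$.

### 3.4 Estimation of $M$ and $M^{-1}$

The plug-in estimator and its shrunken version are
$$\tilde M=\hat D+\hat C_{1,K_0}\hat\Sigma\hat C_{1,K_0}^{\mathrm T},\qquad \hat M=\hat D+\zeta\,\hat C_{1,K_0}\hat\Sigma\hat C_{1,K_0}^{\mathrm T},\qquad\zeta=\min(1,n^{2/5}p^{-1/2}).$$

For the inverse we give two estimators. Write $\mathrm{sym}(G)=(G+G^{\mathrm T})/2$, and let $G_+$ be the positive part of a symmetric matrix $G$.

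If $p\le n^{4/5}$, set $\hat\Omega_1=\tilde M^{-1}$. Otherwise take $K\asymp(np)^{1/9}$ and $\lambda=(pK/n)^{1/2}$, and set
$$\hat C=\tfrac12(\hat C_{3,K}+\hat C_{4,K}),\qquad\hat S=\mathrm{sym}(\hat C_{3,K}^{\mathrm T}W\hat C_{4,K}),$$
$$\hat\Omega_1=W-W\hat C(\hat S_++\lambda I)^{-1}\hat C^{\mathrm T}W.\tag{3.1}$$

The second estimator is designed for pervasive factors. Put
$$\delta_2=n^{-4/5}+(p/n^8)^{1/5}\log^2n .$$
Take $K\asymp n\delta_2$ and $K_j=2^jK$, and define $J$ by $K_J=\bar K$. Set $\hat C=\hat C_{5,K}$ and $\hat R=\frac12\hat C^{\mathrm T}W(\hat C_{3,\bar K}+\hat C_{4,\bar K})$, and let
$$\hat S=\mathrm{sym}\Big(\sum_{j=0}^J\hat C_{3,K_j}^{\mathrm T}W\hat C_{4,K_{J-j}}-\sum_{j=1}^J\hat C_{3,K_{j-1}}^{\mathrm T}W\hat C_{4,K_{J-j}}\Big),$$
$$\hat\Omega_2=W-W\hat C(\hat R^{-1})^{\mathrm T}\hat S\hat R^{-1}\hat C^{\mathrm T}W.\tag{3.2}$$
We set $\hat\Omega_2=0$ if $\hat R$ is singular. The matrices (3.1) and (3.2) are symmetric, but need not be positive semidefinite.

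## 4 Asymptotic properties

Let $\|\cdot\|$ denote the Frobenius or Euclidean norm. As in [18], the losses are
$$\|\hat M-M\|_\Sigma^2=p^{-1}\|M^{-1/2}\hat MM^{-1/2}-I\|^2,\qquad\|\hat\Omega-M^{-1}\|_\Sigma^2=p^{-1}\|M^{1/2}\hat\Omega M^{1/2}-I\|^2 .$$
Fix $d>2$ and $A\ge2q$. Our conditions are as follows.

**(C1)** $\{X_t\}$ is a stationary Markov chain on $[0,1]^q$ whose transition density lies between $1/A$ and $A$.

**(C2)** The constants $a_{i,0}$ and $c_{i,k,0}$ are bounded by $A$. The functions $a_{i,j}$, $c_{i,k,j}$, $\mathbb E(x_{t,j}|X_{t-1}=\cdot)$ and $\mathbb E(x_{t,j}x_{t,k}|X_{t-1}=\cdot)$ are twice continuously differentiable, and their derivatives of order at most two are bounded by $A$.

**(C3)** The vectors $\nu_t=(\nu_{1,t},\dots,\nu_{p,t})^{\mathrm T}$ are i.i.d., independent of $\{X_t\}$, with mean zero and identity covariance matrix. Each $\{\epsilon_{i,t}\}$ is the stationary causal solution of (2.2), whose coefficients are nonnegative. For every $i$,
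$$\alpha_{i,0}\ge1/A,\qquad\mathbb E\sigma_{i,t}^{2d}\le A,\qquad\mathbb E|\nu_{i,t}|^{2d}\le A,\qquad\mathrm{var}(\nu_{i,t}^2)\ge1/A .$$

**(C4)** (Pervasive factors) $C(u)^{\mathrm T}C(u)\succeq(p/A)I$ for all $u$.

Let $\mathcal P$ be the class of models satisfying (C1)–(C3), and let $\mathcal P'$ be the subclass which also satisfies (C4).

**Remark 1** *Condition (C1) is stronger than the conditions listed in [18]. It holds in the simulation design there, after rescaling, and some density condition is needed for the spline Gram matrix in Lemma 1 of [18] to be well conditioned. We also make uniformity in $i$ explicit, and take the innovations to be i.i.d. as vectors. Their coordinates need only be uncorrelated. On the other hand, we do not need the interior point and coprimality conditions (C7) and (C8) of [18], or any relation between $p$ and $d$.*

**Theorem 1** *For every sequence $p=p_n$, uniformly over $\mathcal P$,*
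$$\|\hat M-M\|_\Sigma^2=O_p\big(n^{-4/5}+p^{-1}n^{-4/(4+q)}\big)=O_p(\delta_0).$$

**Theorem 2** *The following hold uniformly over $\mathcal P$.*

*(i) For every sequence $p$, $\|\tilde M^{-1}-M^{-1}\|_\Sigma^2=O_p(\delta_0+pn^{-8/5})$.*

*(ii) If $p\le n^b$ for a fixed $b<8$, then $\|\hat\Omega_1-M^{-1}\|_\Sigma^2=O_p\{\delta_0+(p/n^8)^{1/9}\}$.*

**Theorem 3** *If $n\le p\le n^b$ for a fixed $b<8$, then uniformly over $\mathcal P'$,*
$$\|\hat\Omega_2-M^{-1}\|_\Sigma^2=O_p\big\{n^{-4/5}+(p/n^8)^{1/5}\log^2n\big\}.$$

We call $\delta$ a *lower bound* over a class if there is $c>0$, not depending on $n$ or $p$, with the following property. For all large $n$, every estimator has loss at least $c\delta$ with probability at least $c$ under some model in the class.

**Theorem 4** *Let $A$ be large enough that some GARCH parameter $\theta^*$ with $\alpha_1^*>0$ satisfies (C3) with standard normal innovations. The following hold even when it is known that $\theta_i=\theta^*$ for all $i$ and that $\nu_t\sim N(0,I)$.*

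*(i) $\delta_0$ is a lower bound over $\mathcal P$, both for $M$ and for $M^{-1}$.*

*(ii) $\min(1,pn^{-8/5})$ is a lower bound over $\mathcal P$ for positive semidefinite estimators of $M^{-1}$. If $p\ge n$, this also holds over $\mathcal P'$.*

*(iii) $\min\{1,(p/n^8)^{1/9}\}$ is a lower bound for $M^{-1}$ over $\mathcal P$.*

*(iv) If $p\ge n$, then $n^{-4/5}+\min\{1,(p/n^8)^{1/5}\}$ is a lower bound for $M^{-1}$ over $\mathcal P'$.*

**Remark 2** *The zero matrix has loss one, so Theorems 1–4 give the table in Section 1. Theorem 3 is exactly optimal for $n\le p\le n^4/\log^{10}n$, where the rate is $n^{-4/5}$. For larger $p$ a gap of at most $\log^2n$ remains, which we have not closed. Theorem 4(ii) applies to the inverse of any positive definite estimator of $M$, including that of [18].*

**Remark 3** *The loss for $M$ gives the factor directions weight only $q/p$, which is why shrinkage succeeds in Theorem 1. The loss for $M^{-1}$ instead requires $C^{\mathrm T}\hat\Omega C$ to be small. A positive semidefinite $\hat\Omega$ cannot cancel the contribution, of order $pn^{-4/5}$, of the unlearned part of $C$. The estimators (3.1) and (3.2) estimate this contribution and subtract it. Our results concern these two losses only, and we make no claim about portfolio performance.*

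## Appendix: Proofs of the Theorems

We write $\lesssim$ for inequality up to a constant depending only on $A,d,q,m,s$ and the tuning constants, and $c$ for a positive such constant. The operator norm is $\|\cdot\|_{op}$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and $X$ denotes the whole factor process. The sample size is taken to be large. The lemmas are stated at the end.

By (C1), the eigenvalues of $\Sigma$ lie in $[1/(12A),q]$. Taking expectations in (2.2) and using $\mathbb E\sigma_{i,t}^2\le A$ shows that $\theta_i\in\Theta$. We also have $D\succeq I/A$, $\hat D\succeq I/A$ and $\mathrm{tr}D=O_p(p)$.

For $g\in V_K$ we have $\int g^2\asymp\sum_k\int g_k^2$. Each $g_k$ is an orthogonal sum of a constant and centred univariate splines, so
$$\sup g_k^2\lesssim K\int g^2 .\tag{A.1}$$
Let $\mathcal E_\ell$ be the event in Lemma 1 for the block $I_\ell$ and the space $V_{\bar K}$, which contains $V_K$ for every $K\le\bar K$. Put $\mathcal E=\bigcap_\ell\mathcal E_\ell$. Then $P(\mathcal E^c)\lesssim n^{-1}$.

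**Proposition 1** *Let $K\le\bar K$. On $\mathcal E_\ell$, the error at $u$ of any fitted function $\hat a_i$ or $\hat c_{i,k}$ has the form*
$$\beta(u)+N(u),\qquad N(u)=\sum_{t\in I_\ell}w_t(u)\epsilon_{i,t}.$$
*Here $\beta$ and $w_t$ depend only on $X_1,\dots,X_{2\ell n_1}$, the weights do not depend on $i$, and*
$$\sum_tw_t(u)^2\lesssim K/n,\qquad\sup|\beta|\lesssim1,\qquad\mathbb E\{N(u)^4|X\}\lesssim(K/n)^2 .$$
*For $\tau>2\ell n_1$ we have $\mathbb E\{1_{\mathcal E_\ell}\beta(X_\tau)^2\}\lesssim K^{-4}$. Moreover,*
$$\|D^{1/2}(\hat C_{\ell,K}-C)\|^2=O_p\{p(K^{-4}+K/n)\},\qquad\|\hat\Sigma-\Sigma\|^2=O_p(n^{-4/(4+q)}).\tag{A.2}$$

**Proof of Proposition 1.** The fit is linear in the responses. On $\mathcal E_\ell$, the fit $\hat g$ to arbitrary responses $y_t$ satisfies $\int\hat g^2\lesssim n^{-1}\sum y_t^2$. Together with (A.1), this gives the bound on the weights. Burkholder's inequality then gives the fourth moment of $N(u)$.

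The spline interpolants of the true functions have uniform error $O(K^{-2})$, and the fit reproduces them. Applying the previous inequality to the remainder gives $\int\beta^2\lesssim K^{-4}$ and $\sup|\beta|\lesssim K^{-3/2}$. Given the past, $X_\tau$ has density at most $A$, which yields the bound for $\beta(X_\tau)$. The first part of (A.2) follows because $D$ is independent of $X$ and $\mathbb E\sigma_{i,t}^4\lesssim1$.

For the second part, let $\Phi$ be an orthonormal basis of the piecewise affine functions, so that $\|\Phi\|^2\lesssim h^{-q}$. By Lemma 1, the smallest eigenvalue of its empirical Gram matrix is at least $c$ with probability tending to one. The regression errors $e_t$ are bounded martingale differences, so
$$\mathbb E\Big\|n_1^{-1}\sum_{t\in I_1}\Phi(X_{t-1})e_t\Big\|^2\lesssim(nh^q)^{-1}.$$
The approximation error is $O(h^2)$. Hence each fitted moment has squared error $O_p\{h^4+(nh^q)^{-1}\}$ in $L^2[0,1]^q$, and therefore at $X_n$. Truncating the eigenvalues is a projection onto a convex set containing $\Sigma$, so it does not increase the error. □

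**Proposition 2** *We have $\max_i\mathbb E\{\hat\sigma^2_{i,n+1}(\hat\theta_i)-\sigma^2_{i,n+1}\}^2\lesssim n^{-4/5}$. Consequently,*
$$\|\hat D-D\|^2+\|DW-I\|^2=O_p(pn^{-4/5}).$$

**Proof of Proposition 2.** We drop the index $i$, except in $\theta_i$. Let $e_t=r_t-\epsilon_t$. The truncation gives $|e_t|\lesssim1$, and Proposition 1 gives $\mathbb Ee_t^2\lesssim n^{-4/5}$ for $t>2n_1+1$. Since $e_t$ depends only on $X$ and the innovations up to time $2n_1$, (A.8) gives
$$\mathbb E\{e_t^2(1+\epsilon_{t'}^4)\}\lesssim n^{-4/5},\qquad\|r_t^2-\epsilon_t^2\|_2\lesssim n^{-2/5},\qquad t,t'>3n_1-L.\tag{A.3}$$

Put $v_{t,0}=1$, $v_{t,k}=\epsilon_{t-k}^2$ for $k\ge1$, $z_{t,j}=\min(v_{t,j},\Lambda)$ and $\Gamma_{jk}=\mathbb Ez_{t,j}v_{t,k}$. The criterion $F$ is built from averages over $I_2$ of an instrument times either one or a squared residual.

The map $x\mapsto\min(x^2,\Lambda)$ is bounded and Lipschitz. By (A.3), replacing residuals by errors therefore changes each average by $O(n^{-2/5})$ in $L^2$. Next replace each $\epsilon_t$ by the variable $\epsilon_t^{(t-L)}$ of Lemma 3. By Hölder's inequality this changes each average by $O(e^{-cL})$ in $L^2$. The summands are now $2L$-dependent, so the average has variance $O(L/n)$. Thus each average is within $O(n^{-2/5})$ of its population value in $L^2$.

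We have $\mathbb Ez_{t,j}\epsilon_t^2=\sum_{k\ge0}\Gamma_{jk}\psi_k(\theta_i)$. Define
$$F^0(\theta)=\sum_{j=0}^L(j+1)^{-2}\Big|\sum_{k=0}^L\Gamma_{jk}\{\psi_k(\theta)-\psi_k(\theta_i)\}\Big|,\qquad U=\sup_\Theta|F-F^0| .$$
Lemma 2 and Minkowski's inequality give $\|U\|_2\lesssim n^{-2/5}$. Since $F^0(\theta_i)=0$, we have $F^0(\hat\theta)\le2U$.

Let $\Delta_k=\psi_k(\hat\theta)-\psi_k(\theta_i)$ and $\Delta_*=\sum_{k=0}^{m+s}|\Delta_k|$. Lemma 2 gives $|\Delta_k|\lesssim\rho^k\Delta_*$, so
$$\sum_{j,k\le L}\Delta_j\Gamma_{jk}\Delta_k\lesssim\Delta_*U.\tag{A.4}$$

We now bound this quadratic form from below, treating $\Delta$ as fixed. The constants in this step do not depend on $\Lambda$. The sequence
$$\epsilon_t^2-\psi_0-\sum_{k\ge1}\psi_k\epsilon_{t-k}^2=\sigma_t^2(\nu_t^2-1)$$
is white noise with variance at least $A^{-3}$. The filter on the left has gain at most two. Considering spectral measures, we obtain
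$$\mathrm{var}\Big(\sum_{k=0}^L\Delta_kv_{t,k}\Big)\ge\frac1{4A^3}\sum_{k=1}^L\Delta_k^2 .$$
The mean of the same sum differs from $\Delta_0$ by $O(\sum_{k=1}^{m+s}|\Delta_k|)$, by Lemma 2. Hence its second moment is at least $c\Delta_*^2$. Hölder's inequality also gives $|\mathbb Ev_{t,j}v_{t,k}-\Gamma_{jk}|\lesssim\Lambda^{2-d}$.

For large $\Lambda$, the left side of (A.4) is therefore at least $c\Delta_*^2/2$. It follows that $\Delta_*\lesssim\min(1,U)$. Finally,
$$\hat\sigma_{n+1}^2(\hat\theta)-\sigma_{n+1}^2=\sum_{k=0}^L\Delta_kv_{n+1,k}+\sum_{k=1}^L\psi_k(\hat\theta)(r^2_{n+1-k}-\epsilon^2_{n+1-k})-\sum_{k>L}\psi_k(\theta_i)v_{n+1,k}.$$
The first sum is $O(n^{-2/5})$ in $L^2$ by (A.8), because $\Delta_*$ depends only on $X$ and the innovations up to time $4n_1$. The second is $O(n^{-2/5})$ by (A.3), and the third is $O(\rho^L)$. □

Write $E_{\ell,K}=\hat C_{\ell,K}-C$ and $S=C^{\mathrm T}WC$.

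**Proposition 3** *Let $p\le n^8$ and $K,K'\le\bar K$, and let $\ell,\ell'\in\{3,4,5\}$ be distinct. Then*
$$\mathbb E\,1_{\mathcal E}\|E_{\ell,K}^{\mathrm T}WE_{\ell',K'}\|\lesssim\frac p{(KK')^2}+\sqrt p\Big(\frac1{K^2}+\frac1{K'^2}+\frac{\sqrt{KK'}}n\Big),\tag{A.5}$$
$$\|E_{\ell,K}^{\mathrm T}WC(S+I)^{-1/2}\|=O_p(\sqrt pK^{-2}+1).\tag{A.6}$$

**Proof of Proposition 3.** We work on $\mathcal E$. By Proposition 1, $E_{\ell,K}=B+N$ and $E_{\ell',K'}=B'+N'$, where the bias matrices $B,B'$ are functions of $X$.

Define $N^*$ by replacing each $\epsilon_{i,t}$ in $N$ by $\epsilon_{i,t}^{((2\ell-2)n_1)}$, and define $N'^*$ in the same way. Define $W^*$ by replacing the errors in the last $L$ residuals by $\epsilon_{i,t}^{(10n_1)}$. Given $X$, the matrices $N^*$, $N'^*$ and $W^*$ depend on disjoint sets of innovations, so they are independent.

By Lemma 3 and $p\le n^8$, the differences $N-N^*$ and $N'-N'^*$ are $O(e^{-cn})$ in $L^4$, and $W-W^*$ is $O(e^{-cn})$ in $L^2$. Also $\mathbb E1_{\mathcal E}\|E_{\ell,K}\|^4\lesssim p^2$. By Hölder's inequality it suffices to prove (A.5) for the starred matrices.

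Given $X$, each column of $N^*$ has centred, uncorrelated entries of variance $O(K/n)$. Thus, for any $H$ which is independent of $N^*$ given $X$,
$$\mathbb E(\|N^{*\mathrm T}H\|^2|X)\lesssim(K/n)\,\mathbb E(\|H\|^2|X).$$
Apply this with $H=W^*B'$ and $H=W^*N'^*$, and symmetrically to $B^{\mathrm T}W^*N'^*$. Combining these with $\|B^{\mathrm T}W^*B'\|\le A\|B\|\|B'\|$ and $\mathbb E1_{\mathcal E}\|B\|^2\lesssim pK^{-4}$ gives (A.5).

In (A.6), the bias contributes at most $\sqrt A\|B\|$. For the noise, put $S^*=C^{\mathrm T}W^*C$. With probability tending to one, $S+I\succeq(S^*+I)/2$. We may therefore pass to the starred matrices and take $H=W^*C(S^*+I)^{-1/2}$, which satisfies $\|H\|^2\le Aq$. □

### A.1 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Let $E=E_{1,K_0}$. Then
$$\hat M-M=(\hat D-D)+\zeta\{C(\hat\Sigma-\Sigma)C^{\mathrm T}+E\hat\Sigma C^{\mathrm T}+C\hat\Sigma E^{\mathrm T}+E\hat\Sigma E^{\mathrm T}\}-(1-\zeta)C\Sigma C^{\mathrm T}.$$
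Since $M\succeq I/A$ and $M\succeq C\Sigma C^{\mathrm T}$, both $\|M^{-1/2}\|_{op}$ and $\|M^{-1/2}C\|$ are bounded. Hence
$$\sqrt p\,\|\hat M-M\|_\Sigma\lesssim\|\hat D-D\|+\|\hat\Sigma-\Sigma\|+\|E\|+\zeta\|E\|^2+(1-\zeta).\tag{A.7}$$
By (A.2), $\|E\|^2=O_p(pn^{-4/5})$. Both $\zeta pn^{-4/5}$ and $1-\zeta$ are at most $(pn^{-4/5})^{1/2}$. Propositions 1 and 2 complete the proof. □

**Proof of Theorem 2.** The matrices $M^{1/2}\tilde M^{-1}M^{1/2}$ and $\tilde M^{-1/2}M\tilde M^{-1/2}$ have the same eigenvalues. We can therefore repeat the proof of (A.7), with $\zeta=1$ and the true and estimated quantities interchanged. This proves (i), and also (ii) for $p\le n^{4/5}$.

Let $p>n^{4/5}$. Then $n^{1/5}\lesssim K\le\bar K$ and $\lambda\asymp pK^{-4}\gtrsim1$. By Lemma 4 it suffices to show that $\mathcal N(\hat\Omega_1)=O_p(\lambda)$.

Put $E=\hat C-C$, $F=E^{\mathrm T}WC$, $P=S+\lambda I$ and $\hat P=\hat S_++\lambda I$. Then
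$$\hat S=S+F+F^{\mathrm T}+T,\qquad T=\mathrm{sym}(E_{3,K}^{\mathrm T}WE_{4,K}).$$
By Propositions 1–3, each of
$$\|T\|,\qquad\|FP^{-1/2}\|^2,\qquad\|D^{1/2}E\|,\qquad\|DW-I\|$$
is $O_p(\lambda)$.

For any vector $x$,
$$2|x^{\mathrm T}Fx|\le\tfrac12x^{\mathrm T}Px+2\|FP^{-1/2}\|^2\|x\|^2 .$$
Hence $\hat S\succeq P/2-\mu I$ for some $\mu=O_p(\lambda)$. It follows that $\|\hat S_+-\hat S\|=O_p(\lambda)$ and $P\preceq2(1+\mu/\lambda)\hat P$. In particular,
$$\hat P=P+F+F^{\mathrm T}+T',\qquad\|T'\|=O_p(\lambda).$$

Let $V=\hat P-\hat C^{\mathrm T}WC=\lambda I+F^{\mathrm T}+T'$ and $U=D^{1/2}W\hat C\hat P^{-1/2}$. The preceding bounds give $\|\hat P^{-1/2}V\|^2=O_p(\lambda)$ and
$$\|U\|^2\lesssim\lambda^{-1}\|D^{1/2}E\|^2+\|DW\|_{op}\|W^{1/2}C\hat P^{-1/2}\|^2=O_p(\lambda).$$
Direct multiplication in (3.1) gives
$$\begin{aligned}D^{1/2}\hat\Omega_1D^{1/2}-I&=DW-I-UU^{\mathrm T},\\ D^{1/2}\hat\Omega_1C&=-D^{1/2}WE+U\hat P^{-1/2}V,\\ C^{\mathrm T}\hat\Omega_1C&=\lambda I+T'-V^{\mathrm T}\hat P^{-1}V.\end{aligned}$$
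All three are $O_p(\lambda)$, and $\lambda^2/p=K/n\asymp(p/n^8)^{1/9}$. □

**Proof of Theorem 3.** Write $\delta=\delta_2$. Then $p\delta\ge1$, $n^{1/5}\lesssim K\le\bar K$, $J\lesssim\log n$ and $K\bar K\asymp n^2\delta/\log^2n$. Since $\delta^5\ge pn^{-8}\log^{10}n$, we have
$$(J+1)\Big\{\frac p{(K\bar K)^2}+\frac{\sqrt{pK\bar K}}n\Big\}+\frac{\sqrt p}{K^2}\lesssim\sqrt{p\delta}.$$

Put $E=\hat C-C$, $\bar E=(E_{3,\bar K}+E_{4,\bar K})/2$ and $R=\hat C^{\mathrm T}WC$. The terms of $\hat S$ which are linear in the errors telescope, so
$$\hat S=S+\bar E^{\mathrm T}WC+C^{\mathrm T}W\bar E+T,\qquad\hat R-R=C^{\mathrm T}W\bar E+E^{\mathrm T}W\bar E.$$
Here $T$ is the expression defining $\hat S$, with each $\hat C_{\ell,K_j}$ replaced by $E_{\ell,K_j}$.

In every term of $T$, the product of the two resolutions is $K\bar K$ or $K\bar K/2$. Also $\sum_jK_j^{-2}\lesssim K^{-2}$. Summing (A.5) shows that $T$ and $E^{\mathrm T}W\bar E$ are $O_p(\sqrt{p\delta})$. Thus
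$$\hat S-S=(\hat R-R)+(\hat R-R)^{\mathrm T}+T',\qquad\|T'\|=O_p(\sqrt{p\delta}).$$

We have $\|S\|\lesssim p$. For a unit vector $x$, (C4) and the Cauchy–Schwarz inequality give
$$(p/A)^2\le\|Cx\|^4\le(x^{\mathrm T}Sx)(x^{\mathrm T}C^{\mathrm T}\hat DCx)\lesssim(x^{\mathrm T}Sx)\,\mathrm{tr}\hat D.$$
Since $\mathrm{tr}\hat D=O_p(p)$, this shows that $\|S^{-1}\|=O_p(1/p)$.

Let $\eta=K^{-2}+p^{-1/2}$ and $\bar\eta=\bar K^{-2}+p^{-1/2}$. By (A.6),
$$\|R-S\|=O_p(p\eta),\qquad\|\hat R-R\|+\|\hat S-S\|=O_p(p\bar\eta).$$
Hence $\|\hat R^{-1}\|=O_p(1/p)$ and $\|\hat S-\hat R\|=O_p(p\eta)$. The matrix $Z=\hat R^{-1}(\hat R-R)$ is $O_p(\bar\eta)$.

Substituting $\hat R^{-1}R=I-Z$ into (3.2), we obtain
$$\begin{aligned}C^{\mathrm T}\hat\Omega_2C&=-T'+(\hat S-\hat R)Z+Z^{\mathrm T}(\hat S-\hat R)^{\mathrm T}-Z^{\mathrm T}\hat SZ,\\ D^{1/2}\hat\Omega_2C&=-D^{1/2}WE+D^{1/2}W\hat C(\hat R^{-1})^{\mathrm T}\{(\hat R-\hat S)^{\mathrm T}+\hat SZ\}.\end{aligned}$$
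The first is $O_p(\sqrt{p\delta}+p\eta\bar\eta)$. By (A.2) and $\|D^{1/2}W\hat C\|=O_p(\sqrt p)$, the second is $O_p(\sqrt{p\delta}+\sqrt p\,\eta)$. Both are $O_p(\sqrt{p\delta})$. Finally,
$$\|D^{1/2}\hat\Omega_2D^{1/2}-I\|\le\|DW-I\|+O_p(1)=O_p(\sqrt{p\delta}).$$
Lemma 4 completes the proof. □

### A.2 Proof of Theorem 4

We place independent uniform signs on local perturbations, as in Assouad's method [16], and bound the resulting average probability of a large loss. Revealing further variables to the estimator can only lower the best such probability. Constants may now depend on $\theta^*$.

Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For a dyadic interval $I=[x_0,x_0+h)$, let $\phi_I(x)=h^2\phi\{(x-x_0)/h\}$. For a dyadic cube $Q$ of side $h$, let $\phi_Q$ be $h^2$ times the product of the rescaled copies of $\phi$ in each coordinate.

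Let $\kappa>0$ be a small constant, so that the models below satisfy (C1) and (C2). We use the following fact: if two positive numbers have ratio at least $1+x$, with $x\le1$, then no number is within relative error $x/4$ of both.

**Step 1: the term $n^{-4/5}$.** Let the $X_t$ be i.i.d. uniform, and take
$$C(\cdot)=0,\qquad a_i(u)=\kappa\sum_I\xi_{i,I}\phi_I(u_1),$$
where $I$ runs over the dyadic intervals of length $h\asymp n^{-1/5}$. Let $I^*$ be the interval containing $x_{n-1,1}$. With probability at least $c$, the following all hold:

- $x_{n-1,1}$ lies in the middle half of $I^*$;
- at most $8nh$ of $x_{0,1},\dots,x_{n-1,1}$ lie in $I^*$;
- none of $x_{n-L,1},\dots,x_{n-2,1}$ lies in $I^*$.

Fix such an $X$. Reveal it, the errors up to time zero, and all signs except $\xi_i=\xi_{i,I^*}$, $i\le p$.

After known terms are subtracted, the data are $y_{i,t}=\xi_i\mu_t+\epsilon_{i,t}$, independently over $i$. Here $\sum_t\mu_t^2\lesssim\kappa^2$, $\mu_n=\kappa h^2$, and $\mu_t=0$ for $t\le0$ and for $n-L<t<n$. The two possible values of $\sigma^2_{i,n+1}$ are
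$$v_\pm=\psi_0+\sum_{k\ge1}\psi_k(y_{i,n+1-k}\mp\mu_{n+1-k})^2 .$$
They satisfy $v_--v_+=4\kappa h^2(\alpha_1^*y_{i,n}+R_i)$, where $\mathbb E|R_i|\lesssim\rho^L$.

The variable $y_{i,n}$ has a bounded density, and $\mathbb Ev_\pm\lesssim1$. Under either sign, the larger of $v_\pm$ therefore exceeds the smaller by a factor $1+c\kappa h^2$ with probability at least $0.9$. By Lemma 5, the two laws of the data are within $0.4$ in total variation when $\kappa$ is small.

Any estimator of $\sigma^2_{i,n+1}$, or of its reciprocal, thus has relative error at least $c\kappa h^2/4$ with probability at least $1/4$. With probability at least $1/8$, this happens for at least $p/8$ indices. Since $M=D$, the diagonal entries alone make both losses at least a constant multiple of $n^{-4/5}$.

**Step 2: the term $p^{-1}n^{-4/(4+q)}$.** Take $a=0$. Let the first column of $C$ be the vector $\mathbf 1$ of ones, and let the other columns be zero. With cubes of side $h\asymp n^{-1/(4+q)}$, use the transition density
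$$\pi_\omega(x|u)=1+\kappa\sum_Q\omega_Q\phi_Q(u)\cos(2\pi x_1)\in[1/2,3/2].$$
Let $Q^\circ$ be the product of the middle halves of the sides of $Q$. If $X_n\in Q^\circ$, then
$$M=D+v\mathbf 1\mathbf 1^{\mathrm T},\qquad v=\frac1{12}+\frac{\kappa h^2\omega_Q}{2\pi^2}.$$

Reveal all the errors, which are independent of $X$ and $\omega$. Let $\tilde P_\omega$ be the law of $(X_0,\dots,X_{n-1})$ started from the uniform distribution. Changing one sign gives a Kullback–Leibler divergence $O(\kappa^2nh^{4+q})=O(\kappa^2)$ between these laws. Their total variation distance is therefore at most $1/2$ for small $\kappa$.

The true density of $(X_0,\dots,X_n)$ is at least a quarter of the density of $\tilde P_\omega$ times the uniform density of $X_n$. Hence, for any rule, the average probability that $X_n$ lies in some $Q^\circ$ and $\omega_Q$ is guessed wrongly is at least
$$\sum_Q\tfrac1{16}|Q^\circ|=2^{-q-4}.$$

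Put $w=D^{-1}\mathbf 1$ and $\tau=\mathbf 1^{\mathrm T}w$. Then $\tau\ge1/(2A)$ with probability at least $1/2$, and
$$w^{\mathrm T}Mw=\tau(1+v\tau),\qquad\mathbf 1^{\mathrm T}M^{-1}\mathbf 1=\tau/(1+v\tau).$$
On this event, the two possible values of either quantity have ratio at least $1+c\kappa h^2$. The squared relative error in a quadratic form is at most $p$ times the corresponding loss. Both losses are therefore at least a constant multiple of $h^4/p$ with probability at least $c$. Steps 1 and 2 prove (i).

**Step 3: parts (ii)–(iv).** Let $C_*$ be the matrix whose rows run cyclically through the $q$ coordinate vectors. We treat four cases.

| Case | Baseline $C_0$ | $\chi$ | $\delta$ | Order of $h$ |
|---|---|---|---|---|
| (a): part (ii) | $C_*$ | 0 | $\min(1,pn^{-8/5})$ | $n^{-1/5}$ |
| (b): part (iii) | $0$ | 0 | $\min\{1,(p/n^8)^{1/9}\}$ | $1/(n\delta)$ |
| (c): part (iv), $p<n^4$ | $C_*$ | 0 | $n^{-4/5}$ | $n^{-1/5}$ |
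| (d): part (iv), $p\ge n^4$ | $C_*$ | 1 | $\min\{1,(p/n^8)^{1/5}\}$ | $1/(n\delta)$ |

We first choose $\kappa$ small, and then $\varepsilon$ small relative to $\kappa$. Implied constants depend on neither. We may assume that $p>n^{4/5}$ and $p\delta\ge\varepsilon^{-2}$. This is automatic for large $n$ when $p\ge n$. If it fails, then $\delta\le\varepsilon^{-2}n^{-4/5}$ and Step 1 applies.

Choose dyadic $h\ge1/n$ of the stated order, and dyadic $g\in(1/(8n),1/(4n)]$. In all cases $h\lesssim n^{-1/5}$ and $\delta\lesssim ph^4$.

Let the $X_t$ be i.i.d. uniform and let $a=0$. Obtain $C(u)$ from $C_0$ by adding to its $(i,1)$ entry
$$\kappa\sum_{|I|=h}\xi_{i,I}\Big\{\phi_I(u_1)+\chi\sum_{I'\subset I,\ |I'|=g}\omega_{I'}\phi_{I'}(u_1)\Big\}.$$
When $C_0=C_*$, condition (C4) holds for large $n$.

Let $I^*\supset I'^*$ be the two intervals containing $x_{n,1}$. Let $\mathcal D$ be the event that:

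- $x_{n,1}$ lies in the middle halves of both intervals;
- none of $x_{0,1},\dots,x_{n-1,1}$ lies in $I'^*$;
- at most $4nh$ of these points lie in $I^*$.

The first requirement has probability $1/4$. Given $X_n$, each of the others fails with probability at most $1/4$. So $P(\mathcal D)\ge1/8$, and we condition on $\mathcal D$.

Reveal $X$, the errors up to time zero, and all signs except $\xi=(\xi_{i,I^*})_{i\le p}$ and $\omega=\omega_{I'^*}$. The data and $D$ do not depend on $\omega$. The first column of $C(X_n)$ is
$$\mathbf c^\omega=\mathbf c+\chi\omega\kappa g^2\xi,\qquad\mathbf c=\mathbf c_0+\kappa h^2\xi,$$
where $\mathbf c_0$ is the first column of $C_0$.

Given everything observed, the $\xi_i$ are independent. Let $\bar\xi$ be their conditional mean, and put $\eta=\xi-\bar\xi$ and $\bar{\mathbf c}=\mathbf c_0+\kappa h^2\bar\xi$. Each $\xi_i$ multiplies a known mean sequence with sum of squares $O(\kappa^2nh^5)$. Lemma 5 therefore gives $\mathbb E\|\bar\xi\|^2\lesssim\kappa^2pnh^5$.

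Let $\Omega$ be an estimator. We may take it to be symmetric, since symmetrising does not increase the loss. Suppose that its loss exceeds $\varepsilon^2\delta$ with conditional probability less than $1/8$. We shall derive a contradiction.

With probability at least $3/4$, the loss is at most $\varepsilon^2\delta$ for both values of $\omega$. On this event Lemma 4 gives
$$\|\Omega-D^{-1}\|+\|\Omega\mathbf c^\pm\|+|(\mathbf c^\pm)^{\mathrm T}\Omega\mathbf c^\pm|\lesssim\varepsilon\sqrt{p\delta}.\tag{$*$}$$
In particular, $\|\Omega\|\lesssim\sqrt p$ and $\|\Omega\mathbf c\|\lesssim\varepsilon\sqrt{p\delta}$.

The coordinates of $\eta$ are conditionally independent, centred and bounded by two. By Markov's and Chebyshev's inequalities, each of the following five bounds holds with probability at least $0.9$:
$$\mathrm{tr}D\lesssim p,\qquad\|\bar\xi\|^2\lesssim\kappa^2pnh^5,\qquad\|\Omega\eta\|\lesssim\|\Omega\|,\qquad|\eta^{\mathrm T}\Omega\bar{\mathbf c}|\lesssim\|\Omega\bar{\mathbf c}\|,$$
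$$\Big|\eta^{\mathrm T}\Omega\eta-\sum_i\Omega_{ii}(1-\bar\xi_i^2)\Big|\lesssim\|\Omega\|.$$
Hence there is an outcome at which all five and $(*)$ hold. At this outcome,
$$\mathrm{tr}\,\Omega\ge p^2/\mathrm{tr}D-O(\varepsilon p),\qquad\Big|\sum_i\Omega_{ii}\bar\xi_i^2\Big|\le\|\Omega\|\|\bar\xi\|\lesssim\kappa p.$$
Thus $c_1p\le\eta^{\mathrm T}\Omega\eta\lesssim p$ for a constant $c_1>0$. Moreover,
$$\|\Omega\bar{\mathbf c}\|\le\|\Omega\mathbf c\|+\kappa h^2\|\Omega\eta\|\lesssim\varepsilon ph^2+\kappa h^2\sqrt p .$$
It follows that
$$\eta^{\mathrm T}\Omega\mathbf c=\eta^{\mathrm T}\Omega\bar{\mathbf c}+\kappa h^2\eta^{\mathrm T}\Omega\eta\ge\tfrac12c_1\kappa ph^2 .$$
In cases (b) and (d) we have $nh\delta\lesssim1$, so $|\bar\xi^{\mathrm T}\Omega\mathbf c|\le\|\bar\xi\|\|\Omega\mathbf c\|\lesssim\varepsilon\kappa ph^2$. In these two cases, therefore,
$$\xi^{\mathrm T}\Omega\mathbf c\ge\tfrac14c_1\kappa ph^2 .$$

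We can now conclude in each case.

(a) Since $\Omega\succeq0$, the Cauchy–Schwarz inequality gives
$$\mathbf c^{\mathrm T}\Omega\mathbf c\ge(\eta^{\mathrm T}\Omega\mathbf c)^2/\eta^{\mathrm T}\Omega\eta\gtrsim\kappa^2ph^4\gtrsim\kappa^2\sqrt{p\delta}.$$

(b) Since $\mathbf c=\kappa h^2\xi$ and $ph^8\gtrsim\delta$, we have $\mathbf c^{\mathrm T}\Omega\mathbf c\gtrsim\kappa^2ph^4\gtrsim\kappa^2\sqrt{p\delta}$.

(c) Since $\|\eta\|\le2\sqrt p$, we have $\|\Omega\mathbf c\|\gtrsim\kappa\sqrt p\,h^2\gtrsim\kappa\sqrt{p\delta}$.

(d) Since $ph^4g^4\gtrsim\delta$, we have
$$(\mathbf c^+)^{\mathrm T}\Omega\mathbf c^+-(\mathbf c^-)^{\mathrm T}\Omega\mathbf c^-=4\kappa g^2\xi^{\mathrm T}\Omega\mathbf c\gtrsim\kappa^2ph^2g^2\gtrsim\kappa^2\sqrt{p\delta}.$$

Each conclusion contradicts $(*)$ for small $\varepsilon$. The loss therefore exceeds $\varepsilon^2\delta$ with average probability at least $1/64$. □

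**Lemma 1** *Let $V$ be a linear space of functions on $[0,1]^{2q}$ such that $\sup f^2\le N\int f^2$ for all $f\in V$, where $N\lesssim n/\log^2n$. With probability at least $1-Ne^{-c\log^2n}$,*
$$n_1^{-1}\sum_{t\in I_\ell}f(X_{t-1},X_t)^2\ge c\int f^2\qquad\text{for all }f\in V.$$

**Proof of Lemma 1.** By (C1), the chain can be constructed from independent Bernoulli$(1/A)$ variables $\iota_t$ and uniform variables $U_t$, in such a way that $X_t=U_t$ whenever $\iota_t=1$. Let $\Phi$ be an orthonormal basis of $V$. Then $\|\Phi\|^2\le N$ and $\dim V\le N$. The unnormalised Gram matrix dominates
$$\sum_{t\in I_\ell,\ t\text{ even}}\iota_{t-1}\iota_t\,\Phi(U_{t-1},U_t)\Phi(U_{t-1},U_t)^{\mathrm T},$$
whose summands are independent and have mean $A^{-2}I$.

We use the matrix Chernoff bound [15, Theorem 1.1]. Consider independent positive semidefinite $k\times k$ matrices of operator norm at most $N$, whose expected sum has smallest eigenvalue $\mu$. Then the smallest eigenvalue of their sum is at most $\mu/2$ with probability at most $ke^{-\mu/(8N)}$. Here $\mu\asymp n$, and the lemma follows. □

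**Lemma 2** *There is $\rho\in(0,1)$ such that, on $\Theta$, we have $\psi_0\ge1/A$, $0\le\psi_k\lesssim\rho^k$ and $\sum_{k\ge1}\psi_k\le1$. For $\theta,\theta'\in\Theta$, the differences $\Delta_k=\psi_k(\theta)-\psi_k(\theta')$ satisfy*
$$|\Delta_k|\lesssim\rho^k\sum_{j=1}^{m+s}|\Delta_j|,\qquad k\ge1 .$$

**Proof of Lemma 2.** Since $\sum\gamma_j\le1-A^{-2}$, there is $\rho<1$ such that $|\mathcal B(z)|\ge c$ for $|z|\le1/\rho$. Cauchy's estimate and $\mathcal A(1)\le\mathcal B(1)\le1$ give the first claims.

Next, $\mathcal B(z)\mathcal B'(z)\sum_{k\ge1}\Delta_kz^k$ is a polynomial of degree at most $m+s$, where $\mathcal B'$ is the polynomial belonging to $\theta'$. Its coefficients are bounded linear combinations of $\Delta_1,\dots,\Delta_{m+s}$. Divide by $\mathcal B\mathcal B'$ and apply Cauchy's estimate again. □

**Lemma 3** *For $t>\tau$, let $\epsilon_{i,t}^{(\tau)}=\sigma_{i,t}^{(\tau)}\nu_{i,t}$ be obtained by running (2.2) from zero values at times up to $\tau$. These variables depend only on $\nu_{\tau+1},\dots,\nu_t$. They are centred, uncorrelated over $(i,t)$, and satisfy $|\epsilon^{(\tau)}_{i,t}|\le|\epsilon_{i,t}|$ and*
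$$\mathbb E\{\epsilon_{i,t}^2-(\epsilon^{(\tau)}_{i,t})^2\}^2+\mathbb E(\epsilon_{i,t}-\epsilon_{i,t}^{(\tau)})^4\lesssim e^{-c(t-\tau)}.$$
*If $0\le Z\lesssim1$ depends only on $X$ and the innovations up to time $\tau$, then*
$$\mathbb E(Z\epsilon_{i,t}^4)\lesssim\mathbb EZ+e^{-c(t-\tau)}.\tag{A.8}$$

**Proof of Lemma 3.** The centring and lack of correlation follow from (C3). By induction, $\sigma_t^{(\tau)}\le\sigma_t$. Let $G_t=\epsilon_t^2-(\epsilon_t^{(\tau)})^2\ge0$. For $t>\tau$,
$$\mathbb EG_t=\sum_j\alpha_j\mathbb EG_{t-j}+\sum_j\gamma_j\mathbb EG_{t-j},$$
and the coefficients sum to at most $1-A^{-2}$. Thus $\mathbb EG_t\lesssim e^{-c(t-\tau)}$. Since $\mathbb EG_t^d\lesssim1$ and $d>2$, interpolation gives the bound on $\mathbb EG_t^2$. Also $(\epsilon_t-\epsilon_t^{(\tau)})^2\le G_t$.

Finally, $\epsilon_t^4\le2(\epsilon_t^{(\tau)})^4+2G_t^2$, and $Z$ is independent of $\epsilon_t^{(\tau)}$. This gives (A.8). □

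**Lemma 4** *For symmetric $\Omega$, let*
$$\mathcal N(\Omega)=\|D^{1/2}\Omega D^{1/2}-I\|+\|D^{1/2}\Omega C\|+\|C^{\mathrm T}\Omega C\| .$$
*Then $1+\sqrt p\,\|\Omega-M^{-1}\|_\Sigma\asymp1+\mathcal N(\Omega)$.*

**Proof of Lemma 4.** Let $G=(D^{1/2},\,C\Sigma^{1/2})$, so that $GG^{\mathrm T}=M$. Then
$$\sqrt p\,\|\Omega-M^{-1}\|_\Sigma=\|G^{\mathrm T}\Omega G-G^{\mathrm T}M^{-1}G\| .$$
The matrix $G^{\mathrm T}M^{-1}G$ is an orthogonal projection of rank $p$ in $\mathbb R^{p+q}$. It is therefore within $2\sqrt q$ of $\mathrm{diag}(I_p,0)$ in Frobenius norm. Write $G^{\mathrm T}\Omega G-\mathrm{diag}(I_p,0)$ in blocks, and use the bounds on the eigenvalues of $\Sigma$. □

**Lemma 5** *Let $\{\epsilon_t\}$ satisfy (C3) with standard normal innovations. Let $|\mu_t|\le1$ be deterministic, with $\mu_t=0$ for $t\le0$. Let $P_\pm$ be the laws of $(\epsilon_t\pm\mu_t)_{t\le n}$. Then $\mathrm{KL}(P_+,P_-)\lesssim\sum_t\mu_t^2$. The same bound holds for the squared total variation distance, and for the second moment of the posterior mean of a uniformly distributed sign.*

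**Proof of Lemma 5.** Under $P_+$, the conditional law of the $t$th observation is $N(\mu_t,\sigma_t^2)$. At the same past, its conditional law under $P_-$ is $N(-\mu_t,\tilde\sigma_t^2)$, where
$$\tilde\sigma_t^2=\psi_0+\sum_{k\ge1}\psi_k(\epsilon_{t-k}+2\mu_{t-k})^2 .$$
Both variances are at least $1/A$, and $x-1-\log x\le(x-1)^2/x$. The conditional divergence is therefore $O\{\mu_t^2+(\sigma_t^2-\tilde\sigma_t^2)^2\}$.

By the Cauchy–Schwarz inequality, $\mathbb E(\sigma_t^2-\tilde\sigma_t^2)^2\lesssim\sum_{k\ge1}\psi_k\mu_{t-k}^2$. Summing over $t$ proves the first claim, and Pinsker's inequality gives the second. For the third, the second moment of the posterior mean is
$$\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le\mathrm{KL}(P_+,P_-).\qquad\square$$
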